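# Sparsity Limits for Safe Approximations to Joint Chance Constraints with Wasserstein Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Wasserstein distributionally robust joint chance constraint with $P$ uncertain right-hand sides, $N$ samples and risk level $\epsilon\ge 1/N$ has a safe linear approximation of size $O(\epsilon NP)$, counting variables and nonzero coefficients. This is the SFLA of Zhou, Xia, Yang and Morstyn. We ask how small a formulation can be if it accepts every decision that SFLA accepts but needs to be safe only at a higher risk level $\epsilon'$.

When $N$ is large and $P$ exceeds a quasi-polynomial in $N$, even $\epsilon'=0.99$ saves almost nothing on worst-case data. Linear, second-order cone and semidefinite formulations with arbitrary real coefficients need size $\Omega(\epsilon NP/\log P)$. Mixed-integer conic formulations with $O(\log P)$-bit coefficients need size $\Omega(\epsilon NP)$, the order of SFLA itself.

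For general $P$ and every $\delta\in(0,1)$, both bounds hold with $\epsilon N$ replaced by $m^{1-\delta}$, where $m=\min\{\epsilon N,P\}$. This requires that $m$ is large, $\epsilon'\le0.99$, and $\epsilon'/\epsilon$ is at most a small power of $m$ depending on $\delta$. Conversely, for fixed $\epsilon<\epsilon'<1$, SFLA on a suitable subsample meets both requirements with size $O(P^2)$.

## 1. Introduction

Power system operators and other planners commit to decisions before supply and demand are known. A joint chance constraint limits the probability that any of their operating requirements fails. When the distribution is known only through samples $\xi_1,\dots,\xi_N$, it is common to impose this limit on every distribution in the 1-Wasserstein ball $\mathcal F_N(\theta)$ of radius $\theta$ around the empirical distribution. With right-hand-side uncertainty, the constraint on the decision $x$ is

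$$
\sup_{\mathbb P\in\mathcal F_N(\theta)}\mathbb P\big[\,a_p^\top x>b_p^\top\xi+d_p\ \text{ for some }p\in[P]\,\big]\le\epsilon. \tag{1}
$$

Constraint (1) has exact mixed-integer reformulations (Xie 2021, Chen et al. 2022), which Ho-Nguyen et al. (2022) strengthened with quantile inequalities. Large and bilevel models call for a convex inner approximation instead. The standard one, based on conditional value-at-risk, has about $NP$ inequalities (Chen et al. 2023). Zhou et al. (2024) showed that quantile inequalities reduce this number to about $\epsilon NP$ without losing any decision. They call the result the Strengthened and Faster Linear Approximation (SFLA), report large speedups, and suggest scenario reduction as a route to further gains.

This paper studies how much more can be gained. We allow any auxiliary variables, any dependence on the samples, and a weaker safety guarantee. Existing work gives reduction methods for distributionally robust objectives (Huang et al. 2022, Aigner et al. 2025). We know of no published lower bound on the number of coefficients needed to approximate (1).

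The usual counting arguments for extended formulations do not supply one. Counting algebraically independent parameters (Fiorini et al. 2012) requires an exact description. Rounding (Rothvoß 2013, Briët et al. 2015) tolerates error but produces dense systems. It therefore yields at most about the square root of the information in the set, which here does not improve on the trivial bound $P$.

The closest results come from sketching and streaming. Liberty et al. (2016) show that sampling is nearly space-optimal for estimating itemset frequencies with small additive error. For large approximation factors, Assadi et al. (2024), following Goel et al. (2012), hide information in graphs called matching contractors. Their graphs have $n^{1+\Omega(\beta^2)}$ edges at factor $n^{1/4-O(\beta)}$; see also Hoppenworth et al. (2026). We borrow this way of hiding information. The designs that we use adapt constructions of Fischer et al. (2002) and Alon et al. (2012), and we claim no novelty for them as combinatorial objects.

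Our contributions are as follows.

1. We prove that SFLA has essentially optimal size on worst-case data once $P$ exceeds a quasi-polynomial in $N$, even against formulations that accept a violation probability of $0.99$ (Theorem 1). For $O(\log P)$-bit coefficients the gap is a constant factor. This part uses the magnitudes of the samples: data with only two values cannot give it.
2. We show that, up to a constant error on the unit cube, there are only $M^{O(M)}$ conic formulations of size $M$ with arbitrary real coefficients (Proposition 2). This extends the lower bound to real coefficients at the cost of a factor $\log P$.
3. For fixed $\epsilon<\epsilon'<1$ and $\log P\le N^{o(1)}$, we show that the optimal worst-case size is $P\min\{N,P\}^{1+o(1)}$ (Theorems 2 and 3). The upper bound comes from SFLA and a scenario reduction.

Section 2 defines the model. Section 3 presents the lower bounds, Section 4 treats scenario reduction, and Section 5 concludes. All proofs are in the Appendix.

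## 2. Problem Formulation

Throughout, $\epsilon\in(0,1)$, $\theta>0$, and logarithms are natural. With $\|\cdot\|_*$ the dual of the transport norm, put

$$
y_p=\frac{a_p^\top x-d_p}{\|b_p\|_*},\qquad \zeta_{ip}=\frac{b_p^\top\xi_i}{\|b_p\|_*},\qquad g_i(y)=\min_{p\in[P]}(\zeta_{ip}-y_p).
$$

We call $\zeta\in\mathbb R^{N\times P}$ the *data matrix*. Every matrix occurs with $y=x$: let $a_p=b_p$ be the unit vectors, let $d_p=0$, and use the Euclidean norm. The set of samples violated by $y$ is $V(y)=\{i:g_i(y)<0\}$.

### 2.1. Exact Reformulation

By Chen et al. (2022) and Ho-Nguyen et al. (2022), constraint (1) holds exactly when $y$ belongs to

$$
\mathcal Y_{\rm Exact}(\epsilon)=\Big\{y:\ \exists s\ge0,\ \ \epsilon s-\frac1N\sum_{i}\big(s-g_i(y)^+\big)^+\ge\theta\Big\}. \tag{2}
$$

The ball contains the empirical distribution, so this set lies in the nominal set

$$
\mathcal Y_{\rm Nom}(\epsilon)=\{y:\ |V(y)|\le\epsilon N\}.
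$$

### 2.2. Convex Inner-Approximation

Let $q_p$ be the $(\lfloor\epsilon N\rfloor+1)$-th smallest entry in column $p$ of $\zeta$, and let $[N]_p=\{i:\zeta_{ip}<q_p\}$. With its default hyperparameters, SFLA is the system

$$
\begin{aligned}
&s\ge0,\quad r\ge0,\quad \epsilon Ns-\textstyle\sum_i r_i\ge\theta N,\\
&\zeta_{ip}-y_p\ge s-r_i\quad(i\in[N]_p,\ p\in[P]),\qquad q_p-y_p\ge s\quad(p\in[P]).
\end{aligned} \tag{3}
$$

By Corollary 1 of Zhou et al. (2024), its projection onto $y$ is

$$
\mathcal Y_{\rm SFLA}(\epsilon)=\Big\{y:\ \exists s\ge0,\ \ \epsilon s-\frac1N\sum_i\big(s-g_i(y)\big)^+\ge\theta\Big\}\subseteq\mathcal Y_{\rm Exact}(\epsilon). \tag{4}
$$

### 2.3. Substitutes and Their Size

For $\epsilon\le\epsilon'<1$, a set $\mathcal Q\subseteq\mathbb R^P$ is an *$(\epsilon,\epsilon')$-substitute* if

$$
\mathcal Y_{\rm SFLA}(\epsilon)\subseteq\mathcal Q\subseteq\mathcal Y_{\rm Exact}(\epsilon').
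$$

It is a *weak* substitute if this holds with $\mathcal Y_{\rm Nom}(\epsilon')$ on the right. Our lower bounds apply to weak substitutes, which may abandon distributional robustness altogether.

A *conic formulation* of $\mathcal Q$ is a representation

$$
\mathcal Q=\{y:\ \exists u\in\mathcal K,\ \ Ay+Bu=f\}, \tag{5}
$$

where $\mathcal K$ is a product of half-lines, second-order cones and positive semidefinite cones. The coefficients are arbitrary reals. A *mixed-integer* conic formulation may also require some variables to be integers.

The *size* is the number of scalar variables, including $y$, plus the number of nonzeros in $(A,B,f)$. A semidefinite block of order $n$ has $n(n+1)/2$ variables. Converting a linear program to form (5) changes its size by a constant factor. After unused variables $r_i$ are deleted, SFLA has size $O((\epsilon N+1)P)$.

## 3. Lower Bounds on Formulation Size

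### 3.1. Derivation and Main Results

We construct many data matrices, no two of which can share a substitute. We then show that there are too few small formulations to serve them all.

The data are built from placement delivery arrays (Yan et al. 2017), in the following form. An *array* is a table with $n$ rows and $F$ columns, in which each cell holds a star or one of $S$ symbols, subject to:

> **(A)** If distinct cells $(i,j)$ and $(i',j')$ hold the same symbol, then cell $(i',j)$ holds a star.

Its *star density* is the largest fraction of stars in a column. Its *gain* is $G=nF/S$.

Rows will be groups of samples, and symbols will be groups of constraints. A column describes a decision that violates only the starred samples, while almost every other sample has constraints of its own that are close to being violated.

**Proposition 1.** *Fix $\bar\epsilon\in(0,1)$ and put $\eta=(1-\bar\epsilon)/4$. There is a positive integer $\rho_0$, depending only on $\bar\epsilon$, with the following property. Let $\epsilon\le\epsilon'\le\bar\epsilon$ and $\lambda=\theta/\epsilon$. Take an array with star density $\alpha$ and an integer $L\ge2$ such that*

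$$
n\le\eta\epsilon'N,\qquad \alpha\le\min\Big\{\eta,\frac{\epsilon}{18\epsilon'}\Big\},\qquad P\ge\rho_0SL. \tag{6}
$$

*Then there is a family $\Omega$ of data matrices with entries in $\{3\lambda,3^2\lambda,\dots,3^L\lambda\}$ such that*

$$
\log|\Omega|\ge\tfrac{\eta}{4}\,GP\log L,
$$

*and any two distinct $\zeta,\zeta'\in\Omega$ are separated as follows. Some $y$ with $\|y\|_\infty\le3^L\lambda$ lies in the set $\mathcal Y_{\rm SFLA}(\epsilon)$ of $\zeta$ and has $\ell_\infty$-distance at least $3\lambda$ from the set $\mathcal Y_{\rm Nom}(\epsilon')$ of $\zeta'$.*

One real coefficient can encode an entire data matrix, so Proposition 1 does not yet bound the size of (5). The next result shows that, at a fixed resolution, a conic formulation uses only logarithmically many bits per coefficient.

**Proposition 2.** *Let $\mathcal Q_1,\dots,\mathcal Q_J\subseteq\mathbb R^P$ have conic formulations of size at most $M$, where $M\ge2$. Suppose that for all $a\ne b$, some point of $\mathcal Q_a\cap[-1,1]^P$ has $\ell_\infty$-distance at least $1/3$ from $\mathcal Q_b$. Then $\log J=O(M\log M)$, with an absolute constant.*

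Arrays whose gain is proportional to the number of stars per column give our main result.

**Theorem 1.** *For every $\bar\epsilon\in(0,1)$ there are constants $c,C>0$ with the following property. Let $N\ge C$, $1/N\le\epsilon\le\epsilon'\le\bar\epsilon$, $\theta>0$, and*

$$
\log P\ge C\log^3(2/\epsilon)\,\log N\,\log\log N. \tag{7}
$$

*(i) There is a data matrix, with entries taking two values, for which every conic formulation of a weak $(\epsilon,\epsilon')$-substitute has size at least $c\,\epsilon NP/\log P$.*

*(ii) Let $w\ge1$, and let $\mathbb F$ be any set of at most $P^w$ real numbers. There is a data matrix for which every mixed-integer conic formulation of a weak $(\epsilon,\epsilon')$-substitute with coefficients in $\mathbb F$ has size at least $c\,\epsilon NP/w$.*

Arrays with few symbols remove condition (7), at a small cost in the exponent.

**Theorem 2.** *For all $\bar\epsilon,\delta\in(0,1)$ there are constants $c,C>0$ with the following property. Suppose that $\theta>0$ and*

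$$
m:=\min\{\epsilon N,P\}\ge C,\qquad \epsilon\le\epsilon'\le\min\{\bar\epsilon,\ m^{c}\epsilon\}.
$$

*Then statements (i) and (ii) of Theorem 1 hold with the bounds $c\,m^{1-\delta}P/\log P$ and $c\,m^{1-\delta}P/w$, respectively.*

### 3.2. Tightness and Practical Relevance

An operator with target risk $\epsilon'$ can always shrink SFLA by running it at a stricter level $\epsilon$. The size then falls in proportion to the risk level. Under the conditions of Theorem 1, no method improves substantially on this trade-off.

The matrices in Theorem 1(ii) have entries $3^l\lambda$ with $l\le P^{1/4}$. A set $\mathbb F$ of at most $P$ numbers therefore contains all coefficients of (3) for all of these matrices. For this set, SFLA attains the lower bound up to a constant factor.

For fixed $\epsilon$, part (i) is also sharp on the data that it uses, given the trivial lower bound $P$. This follows from the block-sharing idea of Lupanov (1956).

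**Proposition 3.** *If $P\ge2$ and the entries of $\zeta$ take at most two values, then $\mathcal Y_{\rm SFLA}(\epsilon)$ has a linear formulation of size $O(P+NP/\log P)$.*

The lower bounds have three limitations.

- They are asymptotic and concern worst-case data. The random vector has dimension $P$, and the entries in part (ii) span a very large range.
- A substitute must work for every objective and every set of additional constraints. Cut generation for a single objective is not covered.
- They count nonzeros together with variables. They do not exclude formulations with fewer but dense inequalities, such as those known for some low-dimensional polytopes (Kwan et al. 2022).

## 4. Scenario Reduction

The bound in Theorem 2 stops growing once $\epsilon N$ exceeds $P$. We now show that the true size does too, for fixed $\epsilon<\epsilon'$.

Sampling is known to compress coverage functions (Badanidiyuru et al. 2012). Plain subsampling is not enough here, because it can overweight a few extreme samples and cut off decisions that SFLA accepts. We remove one maximally overweighted violation set from the subsample. This controls all other violation sets at once.

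**Theorem 3.** *Let $\zeta$ be any data matrix and let $\theta>0$.*

*(i) If $0<\gamma\le1$ and $(1+\gamma)\epsilon<1$, then there is an $(\epsilon,(1+\gamma)\epsilon)$-substitute with a linear formulation of size*

$$
O\big(\gamma^{-3}P^2\log(2/(\gamma\epsilon))\big).
$$

*It is SFLA on a multiset of the original samples, with adjusted risk level and radius.*

*(ii) If $B\in[P]$ and $2B\epsilon<1$, then there is an $(\epsilon,2B\epsilon)$-substitute with a linear formulation of size $O(P^2\log(2/\epsilon)/B)$.*

This is an existence result: we do not show that the set to be removed can be found in polynomial time. Part (ii) shows that Theorem 2 needs some restriction on $\epsilon'/\epsilon$.

**Corollary 1.** *Fix $0<\epsilon<\epsilon'<1$ and $\theta>0$. Let $M^*(N,P)$ be the maximum, over data matrices, of the least size of a conic formulation of an $(\epsilon,\epsilon')$-substitute. If $N,P\to\infty$ with $\log P\le N^{o(1)}$, then*

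$$
M^*(N,P)=P\,\min\{N,P\}^{1+o(1)}.
$$

## 5. Conclusion

For fixed risk levels $\epsilon<\epsilon'$ and $\log P\le N^{o(1)}$, the worst-case size of SFLA can be reduced by a polynomial factor exactly when the samples polynomially outnumber the constraints. In that case, scenario reduction followed by SFLA is essentially optimal. When the constraints are numerous enough to satisfy (7), SFLA is optimal up to a factor $\log P$ among conic formulations with real coefficients. It is optimal up to a constant among mixed-integer conic formulations with $O(\log P)$-bit coefficients.

Our arguments do not decide whether (7) can be weakened to a polynomial relation, or whether the factor $\log P$ can be removed for real coefficients and general data.

## References

Aigner K-M, Denzler S, Liers F, Pokutta S, Sharma K (2025) Scenario reduction for distributionally robust optimization. arXiv:2503.11484.

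Alon N (1995) Tools from higher algebra. *Handbook of Combinatorics* (Elsevier).

Alon N, Moitra A, Sudakov B (2012) Nearly complete graphs decomposable into large induced matchings and their applications. *STOC*. arXiv:1111.0253.

Assadi S, Bernstein A, Langley Z, Lau LC, Wang R (2024) Streaming and communication complexity of load-balancing via matching contractors. arXiv:2410.16094.

Badanidiyuru A, Dobzinski S, Fu H, Kleinberg R, Nisan N, Roughgarden T (2012) Sketching valuation functions. *SODA*.

Briët J, Dadush D, Pokutta S (2015) On the existence of 0/1 polytopes with high semidefinite extension complexity. *Math. Program.* 153.

Chen Z, Kuhn D, Wiesemann W (2022) Data-driven chance constrained programs over Wasserstein balls. *Oper. Res.* arXiv:1809.00210.

Chen Z, Kuhn D, Wiesemann W (2023) On approximations of data-driven chance constrained programs over Wasserstein balls. *Oper. Res. Lett.* 51.

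Fiorini S, Rothvoß T, Tiwary HR (2012) Extended formulations for polygons. *Discrete Comput. Geom.* 48.

Fischer E, Lehman E, Newman I, Raskhodnikova S, Rubinfeld R, Samorodnitsky A (2002) Monotonicity testing over general poset domains. *STOC*.

Goel A, Kapralov M, Khanna S (2012) On the communication and streaming complexity of maximum bipartite matching. *SODA*.

Har-Peled S, Sharir M (2011) Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.* 45.

Ho-Nguyen N, Kılınç-Karzan F, Küçükyavuz S, Lee D (2022) Distributionally robust chance-constrained programs with right-hand side uncertainty under Wasserstein ambiguity. *Math. Program.* 196.

Hoppenworth G, Mahabadi S, Tarnawski J (2026) Improved sparsification for load balancing. arXiv:2611.39329.

Huang R, Huang J, Liu W, Ding H (2022) Coresets for Wasserstein distributionally robust optimization problems. arXiv:2210.04260.

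Kwan M, Sauermann L, Zhao Y (2022) Extension complexity of low-dimensional polytopes. *Trans. Amer. Math. Soc.* 375.

Li Y, Long PM, Srinivasan A (2001) Improved bounds on the sample complexity of learning. *J. Comput. System Sci.* 62.

Liberty E, Mitzenmacher M, Thaler J, Ullman J (2016) Space lower bounds for itemset frequency sketches. *PODS*.

Lupanov OB (1956) On rectifier and switching-and-rectifier schemes. *Dokl. Akad. Nauk SSSR* 111.

Rothvoß T (2013) Some 0/1 polytopes need exponential size extended formulations. *Math. Program.* 142.

Warren HE (1968) Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133.

Xie W (2021) On distributionally robust chance constrained programs with Wasserstein distance. *Math. Program.* 186.

Yan Q, Cheng M, Tang X, Chen Q (2017) On the placement delivery array design for centralized coded caching scheme. *IEEE Trans. Inform. Theory* 63.

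Zhou Y, Xia Y, Yang H, Morstyn T (2024) Strengthened and faster linear approximation to joint chance constraints with Wasserstein ambiguity. arXiv:2412.12992.

## Appendix: Proofs

Besides the inequalities of Markov and Hoeffding, we use two published results.

**Fact 1** (Warren 1968; in this form, Alon 1995). A list of $k$ real polynomials of degree at most $\Delta$ in $\nu\le k$ variables takes at most $(8e\Delta k/\nu)^\nu$ sign vectors in $\{-,0,+\}^k$.

**Fact 2** (Li et al. 2001; Har-Peled and Sharir 2011). Let $\mu$ be the uniform measure on $[N]$, let $\mathcal V$ be a family of subsets of VC dimension at most $P$, and let $0<\beta,\rho\le1/2$. There is a multiset of $O(P\log(1/\rho)/(\beta^2\rho))$ points whose empirical measure $\hat\mu$ satisfies

$$
|\hat\mu(V)-\mu(V)|\le\beta\max\{\mu(V),\rho\}\qquad\text{for all }V\in\mathcal V.
$$

We also need three lemmas. The first uses translations by nearly orthogonal vectors, as in Fischer et al. (2002).

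**Lemma 1.** *Let $n\ge2$ and $\ell\ge1$ be integers, and put $d=\lceil16\ell^2\log n\rceil$. There is an array with $n$ rows, $S=2^\ell(2d)^{d\ell}$ symbols, star density at most $6\cdot2^{-\ell}$, and gain at least $n2^{-\ell-1}$.*

*Proof.* Put $\Delta=\lfloor d/(2\ell)\rfloor$. For two independent uniform vectors in $\{\pm1\}^d$, the inner product exceeds $\Delta$ in absolute value with probability at most $2e^{-d/(8\ell^2)}\le2/n^2$. Hence there are $v_1,\dots,v_n\in\{\pm1\}^d$ with $|\langle v_i,v_{i'}\rangle|\le\Delta$ for all $i\ne i'$.

Work modulo $2d$. Let $I=\{0,\dots,d-1\}$ and $I^+=\{-\Delta,\dots,d-1+\Delta\}$. Index the columns by $z=(z_1,\dots,z_\ell)\in(\mathbb Z_{2d}^d)^\ell$.

Put a star in cell $(i,z)$ if $\langle z_k,v_i\rangle\in I^+$ for all $k$. Otherwise, let $\pi\in\{0,1\}^\ell$ be the unique vector such that $x_k=z_k+\pi_kv_i$ satisfies $\langle x_k,v_i\rangle\in I$ for all $k$. It exists because $\langle v_i,v_i\rangle=d$. Put the symbol $(x,\pi)$ in the cell.

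Suppose that distinct cells $(i,z)$ and $(i',z')$ hold $(x,\pi)$. A row and a symbol determine the column, so $i\ne i'$. Then, for every $k$,

$$
\langle z_k,v_{i'}\rangle=\langle x_k,v_{i'}\rangle-\pi_k\langle v_i,v_{i'}\rangle\in I^+.
$$

This proves (A).

For uniform $z$ and fixed $i$, the residues $\langle z_k,v_i\rangle$ are independent and uniform. The mean fraction of stars in a column is therefore at most $2^{-\ell}(1+1/\ell)^\ell\le3\cdot2^{-\ell}$. At least half of the columns have a fraction of at most $6\cdot2^{-\ell}$. Keep only these columns. ∎

The second lemma is a bipartite variant of the geometric construction of Alon et al. (2012).

**Lemma 2.** *Let $q,d\ge1$ be integers, and put $R=4q+2$. There is an array with $n,S\le R^d$, star density at most $4e^{-d/(32q^4)}$, and gain at least $(R/20)^d/(2dq^2+2)$.*

*Proof.* Let $Z=\{-q,\dots,q\}^d$, so that $|Z|=(R/2)^d$. Some sphere about the origin contains at least $|Z|/(dq^2+1)$ points of $Z$. The number of integer vectors of squared norm below $d$ is at most $e^d(\sum_{k\in\mathbb Z}e^{-k^2})^d\le5^d$. A greedy choice therefore gives $v_1,\dots,v_n\in Z$ of equal norm, with

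$$
\|v_i-v_{i'}\|_2^2\ge d\quad(i\ne i'),\qquad n\ge\frac{|Z|}{5^d(dq^2+1)}.
$$

Index the columns by $z\in Z$. Put a star in cell $(i,z)$ if $|\langle z,v_i\rangle|\ge d/4$, and otherwise the symbol $z+v_i$. There are at most $(4q+1)^d\le2^d|Z|$ symbols.

If distinct cells hold the same symbol $z+v_i=z'+v_{i'}$, then $i\ne i'$ and

$$
\langle z,v_{i'}\rangle=\langle z',v_{i'}\rangle+\tfrac12\|v_i-v_{i'}\|_2^2>d/4.
$$

This proves (A).

For uniform $z$, the product $\langle z,v_i\rangle$ is a sum of $d$ independent centered terms in $[-q^2,q^2]$. The mean fraction of stars is thus at most $2e^{-d/(32q^4)}$. Keep the columns with at most twice this bound. At least half remain, so the gain is at least $n2^{-d-1}$. ∎

The third lemma rescales a cone, in the spirit of Briët et al. (2015), and records how many parameters this takes. We treat a half-line as a semidefinite cone of order one. The *unit* $\mathbf e$ is the identity matrix in a semidefinite cone and $(1,0)$ in a second-order cone $\{(u_0,u_1):\|u_1\|_2\le u_0\}$. In ambient dimension $\nu$, the cone contains $\mathbf e+v$ whenever $\|v\|_\infty\le1/\nu$.

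**Lemma 3.** *Let $\mathcal K\subseteq\mathbb R^\nu$ be a semidefinite or second-order cone, and let $\mathcal C\subseteq\mathcal K$ be a nonempty polytope. There are a semidefinite or second-order cone $\mathcal K'$ of dimension at most $\nu$, possibly zero, and an injective linear map $T$ such that:*

*(a) $\mathcal C\subseteq T\mathcal K'\subseteq\mathcal K$;*

*(b) $T^{-1}\mathcal C$ contains the unit of $\mathcal K'$, and all its points have $\ell_\infty$-norm at most $\nu$;*

*(c) the entries of $T$ are values of polynomials of degree at most two in at most $5\nu$ real parameters, and these polynomials depend only on $\mathcal K$ and $\mathcal K'$.*

*Proof.* If $\mathcal C=\{0\}$, take dimension zero. Assume otherwise.

Let $\mathcal K$ be semidefinite of order $n$. The range of the average of the vertices of $\mathcal C$ contains the range of every member of $\mathcal C$. Let $n'$ be its dimension, and choose $U^*\in\mathcal C$ with the largest determinant on this range. Write $U^*=HH^\top$ with $H\in\mathbb R^{n\times n'}$, and put $T(U)=HUH^\top$. Properties (a) and (c) hold, with the entries of $H$ as parameters. The identity maximizes the determinant over $T^{-1}\mathcal C$. Differentiating toward any $U$ in this polytope gives $\operatorname{tr}U\le n'$, which proves (b).

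Now let $\mathcal K$ be a second-order cone. If $\mathcal C$ misses its interior, then $\mathcal C$ lies on a ray. Take $\mathcal K'=\mathbb R_+$ and $T(t)=tv$, where $v$ is the longest vector in $\mathcal C$.

Otherwise, let $u^*$ maximize $u_0^2-\|u_1\|_2^2$ over $\mathcal C$. Let $T$ be the positive multiple of a hyperbolic rotation, in a plane containing $\mathbf e$ and $u^*$, that sends $\mathbf e$ to $u^*$. It maps $\mathcal K$ onto itself and multiplies the quadratic form by a constant. It equals a multiple of the identity plus a matrix of rank at most two, so $4\nu+1$ parameters suffice. The unit maximizes the form over $T^{-1}\mathcal C$. Differentiating gives $u_0\le1$ on this polytope, which proves (b). ∎

### Proof of Proposition 1

Choose $\rho_0$ so that

$$
\log(2e(\rho+1))\le\tfrac12\eta\rho\log2\qquad\text{for all }\rho\ge\rho_0.
$$

Put $\rho=\lfloor P/(SL)\rfloor\ge\rho_0$ and $t=\rho L$. Then $P/(2S)\le t\le P/S$.

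**Step 1: a code for each column.** Call a word in $[L]^t$ *balanced* if each letter occurs $\rho$ times. There are at most $\binom{t+L}{L}\le(e(\rho+1))^L$ possible vectors of letter counts, and the balanced one has the most words. So there are at least $L^t/(e(\rho+1))^L$ balanced words.

Say that two balanced words *agree at* $l\in[L-1]$ if their letters of value at most $l$ occupy the same positions. Fix a balanced word and a set $E\subseteq[L-1]$. The set $E$ cuts $[L]$ into $|E|+1$ intervals, with lengths $L_1,L_2,\dots$. A word that agrees with the fixed one at every $l\in E$ must keep each position in the same interval. The logarithm of the number of such words is therefore at most

$$
\rho\sum_bL_b\log L_b\ \le\ \rho\sum_b\frac{L_b-1}{L-1}\,L\log L\ =\ t\Big(1-\frac{|E|}{L-1}\Big)\log L. \tag{8}
$$

The inequality is convexity of $x\log x$ on $[1,L]$.

Let column $j$ have $n_j$ cells that hold symbols, so that $(1-\eta)n\le n_j\le n$. Consider assignments of a balanced word to each of these cells. Call two assignments *close* if, for every $l\in[L-1]$, their words agree at $l$ in at least $\eta n$ cells.

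For close assignments, the agreement sets $E_i$ of the cells satisfy $\sum_i|E_i|\ge\eta n(L-1)$. There are at most $2^{nL}$ choices of these sets. By (8), each assignment is close to at most $2^{nL}L^{t(n_j-\eta n)}$ assignments, itself included. A greedy choice gives a set $\Omega_j$ of assignments, no two distinct members of which are close, with

$$
\log|\Omega_j|\ \ge\ \eta nt\log L-nL\log(2e(\rho+1))\ \ge\ \tfrac12\eta nt\log L.
$$

The product $\Omega=\prod_j\Omega_j$ has the required cardinality. For $\omega\in\Omega$, write $\omega_{ijh}$ for letter $h$ of the word in cell $(i,j)$.

**Step 2: the data.** Give each row of the array its own group of $k=\lceil\epsilon'N/((1-2\eta)n)\rceil$ samples. Since $\epsilon'\le1-4\eta\le(1-2\eta)^2$ and $n\le\eta\epsilon'N$,

$$
kn\le\frac{\epsilon'N}{1-2\eta}+n\le\min\{N,\ 3\epsilon'N\}. \tag{9}
$$

Index $St\le P$ of the constraints by pairs $(\sigma,h)$, where $\sigma$ is a symbol and $h\in[t]$.

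By (A), a symbol occurs at most once in each row and at most once in each column. If cell $(i,j)$ holds $\sigma$, give every sample of group $i$ the entry $3^{\omega_{ijh}}\lambda$ in constraint $(\sigma,h)$. Set all other entries to $3^L\lambda$. This defines a data matrix $\zeta^\omega$, which determines $\omega$.

**Step 3: a separating decision.** Let $\omega\ne\omega'$, and choose a column $j$ in which they differ. For some $l\in[L-1]$, their words disagree at $l$ in more than $n_j-\eta n\ge(1-2\eta)n$ cells of this column. Because the words are balanced, each such cell has a position $h$ with

$$
\omega'_{ijh}\le l<\omega_{ijh}. \tag{10}
$$

Put $s=3^l\lambda$. Call constraint $(\sigma,h)$ *active* if some cell $(i,j)$ of column $j$ holds $\sigma$ and $\omega_{ijh}>l$. Set $y_p=2s$ for active constraints and $y_p=-3^L\lambda$ for all others. Then $\|y\|_\infty\le3^L\lambda$.

First consider $y$ under $\zeta^\omega$. Every inactive constraint has slack at least $s$ on every sample. Take an active constraint $(\sigma,h)$, arising from cell $(i,j)$, and a sample on which its slack is below $s$. The entry of that sample is below $3s\le3^L\lambda$. It therefore comes from a cell $(i',j')$ that holds $\sigma$, with $\omega_{i'j'h}\le l$. This cell differs from $(i,j)$, so $(i',j)$ holds a star by (A).

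Consequently $g(y)\ge s$ on every sample outside the groups starred in column $j$. On the starred groups, $g(y)\ge-2s$, because all entries are positive. By (6) and (9), these groups contain at most $\alpha nk\le\epsilon N/6$ samples. Hence

$$
\epsilon s-\frac1N\sum_{i\in[N]}(s-g_i(y))^+\ \ge\ \epsilon s-\frac\epsilon6\cdot3s\ =\ \frac{\epsilon s}2\ \ge\ \theta.
$$

So $y\in\mathcal Y_{\rm SFLA}(\epsilon)$ for $\zeta^\omega$.

Now consider $y$ under $\zeta^{\omega'}$. Whenever (10) holds, every sample of group $i$ violates an active constraint by at least $s\ge3\lambda$. There are more than $(1-2\eta)nk\ge\epsilon'N$ such samples. All of them remain violated at every point within distance less than $3\lambda$ of $y$. ∎

### Proof of Proposition 2

Assume $J\ge2$. All distances are in the $\ell_\infty$-norm. We give each formulation a discrete signature, show that the signatures are distinct, and count them. The choice of a basis of maximum volume follows Rothvoß (2013). Sparsity enters in the final count.

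**Step 1: normalization.** Fix $a$ and a formulation (5) of $\mathcal Q_a$ with no zero equations. For each $b\ne a$, choose a separating point $y$ as in the hypothesis and a feasible lift $(y,u)$ of it. Apply Lemma 3 to the projection of the convex hull of these lifts onto each cone block.

Combining the resulting maps into a block-diagonal map $T$, and renaming the variables, gives a system

$$
Ay+BTu=f,\qquad u\in\mathcal K'. \tag{11}
$$

Its projection lies in $\mathcal Q_a$. Each chosen point has a lift in (11) of norm at most $M$.

For each block, some point in the convex hull of these lifts equals the unit on that block. Average these points, of which there are at most $M$; if there are no blocks, take any lift. This gives a solution $(\bar y,\bar u)$ with $\|\bar y\|_\infty\le1$ and $\bar u-\mathbf e/M\in\mathcal K'$. Therefore

$$
\bar u+v\in\mathcal K'\qquad\text{whenever }\|v\|_\infty\le M^{-2}. \tag{12}
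$$

Let $\mathcal L_a$ be the affine space defined by the equations in (11), and put $\tau=1/(10M^2)$.

*Claim. If $\|y\|_\infty\le1$, $u\in\mathcal K'$, and $(y,u)$ is within $\tau$ of $\mathcal L_a$, then $y$ has distance less than $1/3$ from $\mathcal Q_a$.*

Take $(y',u')\in\mathcal L_a$ within $\tau$ of $(y,u)$. By (12),

$$
u'+\tfrac1{10}\bar u=u+\tfrac1{10}\big(\bar u+10(u'-u)\big)\in\mathcal K'.
$$

So $\frac{10}{11}(y',u')+\frac1{11}(\bar y,\bar u)$ solves (11). Its first component is within $\tau+2/11<1/3$ of $y$. This proves the claim.

**Step 2: signatures.** Delete redundant equations from (11), so that the coefficient matrix has full row rank. Choose a column basis $\mathcal B$ with the largest absolute determinant, and let $\mathcal N$ index the other columns. With $v=(y,u)$, the space $\mathcal L_a$ is given by

$$
v_{\mathcal B}=\phi+Wv_{\mathcal N}.
$$

By Cramer's rule and the choice of $\mathcal B$, every entry of $W$ lies in $[-1,1]$. Evaluating at one of the chosen lifts shows that every entry of $\phi$ lies in $[-M^2,M^2]$.

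Put $\gamma=\tau/(2M^2)$. The signature has two parts:

- the cones $\mathcal K$ and $\mathcal K'$ block by block, the positions of the nonzeros of $(A,B,f)$, the retained equations, and $\mathcal B$;
- the integers $\lfloor z/\gamma\rfloor$, for all entries $z$ of $\phi$ and $W$.

Suppose that $a\ne b$ have the same signature. Take the lift $v$ of the point of $\mathcal Q_a$ chosen against $b$. Keep $v_{\mathcal N}$, and recompute $v_{\mathcal B}$ from the equations of $\mathcal L_b$. Each coordinate changes by at most $\gamma(1+M^2)\le\tau$. The two systems have the same cone $\mathcal K'$, so the claim applies to $b$. It places the chosen point at distance less than $1/3$ from $\mathcal Q_b$, a contradiction.

**Step 3: counting.** There are $M^{O(M)}$ choices for the first part of a signature. Fix one.

By Lemma 3(c), the entries of $(A,BT,f)$ are fixed polynomials of degree at most three in at most $6M$ real parameters. These parameters are the original nonzeros and the parameters of $T$. By Cramer's rule, each entry $z$ of $\phi$ or $W$ is a ratio $D_z/D$ of fixed polynomials of degree at most $3M$, where $D\ne0$ is the basis determinant.

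The second part of the signature is determined by the signs of $D$ and of

$$
D_z-k\gamma D,\qquad k\in\mathbb Z,\quad |k|\le M^2/\gamma+1.
$$

These are $M^{O(1)}$ polynomials. By Fact 1, after padding the list if necessary, they take $M^{O(M)}$ sign vectors. Hence $J\le M^{O(M)}$. ∎

### Proof of Theorems 1 and 2

**From arrays to size bounds.** Fix $\beta\in(0,1/4]$. Suppose that an array satisfies the first two conditions in (6) and has

$$
S\le P^{1-2\beta},\qquad G\ge D\quad\text{for some }0<D\le P. \tag{13}
$$

Suppose also that $P$ is large in terms of $\bar\epsilon$ and $\beta$. We show that (i) and (ii) hold with the bounds $cDP/\log P$ and $cDP/w$, where $c$ depends only on $\bar\epsilon$ and $\beta$. The third condition in (6) holds for every $L$ with $2\le L\le P^\beta$.

For (i), apply Proposition 1 with $L=2$. Suppose that every matrix in $\Omega$ has a weak substitute with a conic formulation of size at most $M$. Divide the vectors $y$ by $9\lambda$, which does not change sizes. The resulting sets satisfy the hypothesis of Proposition 2. Hence

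$$
\tfrac\eta4DP\log2\le O(M\log M).
$$

If $M\ge P^2$, then $M\ge DP$. Otherwise $\log M\le2\log P$. In both cases $M\ge cDP/\log P$.

For (ii), take $L=\lfloor P^\beta\rfloor$. Suppose that every matrix in $\Omega$ has a formulation of the stated kind of size at most $M$. As before, we may assume $M<P^2$. Such a formulation is specified by its cones, its integer variables, and the positions and values of its nonzeros. So there are at most $M^{O(M)}P^{wM}$ of them. No set is a weak substitute for two members of $\Omega$, and therefore

$$
\tfrac\eta4DP\log\lfloor P^\beta\rfloor\le O(wM\log P).
$$

This gives $M\ge cDP/w$.

**Theorem 1.** Raising $\epsilon'$ enlarges the class of weak substitutes, so take $\epsilon'=\bar\epsilon$. Apply Lemma 1 with $n=\lfloor\eta\bar\epsilon N\rfloor$ and the least $\ell$ such that

$$
6\cdot2^{-\ell}\le\min\{\eta,\ \epsilon/18\}.
$$

The first two conditions in (6) hold. Minimality of $\ell$ gives $2^{-\ell}\ge\eta\epsilon/216$, so $G\ge c_1\epsilon N$ for some $c_1\in(0,1]$ depending only on $\bar\epsilon$.

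Moreover, $\ell=O(\log(2/\epsilon))=O(\log N)$, because $\epsilon\ge1/N$. Hence

$$
\log S=O\big(\log^3(2/\epsilon)\log N\log\log N\big).
$$

For large $C$, condition (7) gives $S\le\sqrt P$ and $N\le P$. Thus (13) holds with $\beta=1/4$ and $D=c_1\epsilon N$.

**Theorem 2.** Choose $q$ so that $R=4q+2$ satisfies $R^{\delta/4}\ge40$. Apply Lemma 2 with

$$
d=\big\lfloor(1-\delta/2)\log m/\log R\big\rfloor.
$$

Then $n,S\le m^{1-\delta/2}$. In particular, $S\le P^{1-\delta/2}$, and $n\le\eta m\le\eta\epsilon'N$ for large $m$. Also for large $m$,

$$
G\ \ge\ (R/40)^d\ \ge\ \big(m^{1-\delta/2}/R\big)^{1-\delta/4}\ \ge\ m^{1-\delta}.
$$

For large $m$, the star density is at most $m^{-2c_2}$, where $c_2>0$ depends only on $\delta$. If $\epsilon'\le m^{c_2}\epsilon$, the second condition in (6) follows for large $m$. Thus (13) holds with $\beta=\delta/4$ and $D=m^{1-\delta}$. Finally, choose $c\le c_2$. ∎

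### Proof of Proposition 3

Let $v$ be the smallest entry of $\zeta$. Then $\zeta_{ip}=v$ whenever $i\in[N]_p$.

Put $b=\lceil\frac12\log_2P\rceil$, and split the samples into $\lceil N/b\rceil$ blocks of size at most $b$. For each nonempty subset $U$ of a block, introduce a variable $r_U$ with $r_U\le r_i$ for all $i\in U$. This has size $O(b2^b)=O(P)$ per block.

For each $p$ and each block, let $U$ be the intersection of the block with $[N]_p$. If $U$ is nonempty, replace the corresponding inequalities in (3) by the single inequality $v-y_p\ge s-r_U$. The projection is unchanged, since one may take $r_U=\min_{i\in U}r_i$. The total size is $O(P\lceil N/b\rceil)$. ∎

### Proof of Theorem 3

**(i)** Let $\mathcal V=\{V(y):y\in\mathbb R^P\}$. This family contains the empty set. It is closed under unions, because the coordinatewise maximum of $y$ and $y'$ violates exactly $V(y)\cup V(y')$.

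Its VC dimension is at most $P$. Indeed, among any $P+1$ samples, select for each $p$ one that minimizes $\zeta_{ip}$. Some sample is not selected, and every member of $\mathcal V$ that contains it also contains a selected sample.

Apply Fact 2 with $\beta=\gamma/10$ and $\rho=\beta\epsilon$, obtaining a multiset of size $n$. Choose $W\in\mathcal V$ to maximize $\hat\mu(W)-(1+2\beta)\mu(W)$. The maximum is nonnegative, so

$$
2\beta\mu(W)\le\hat\mu(W)-\mu(W)\le\beta\max\{\mu(W),\rho\}.
$$

It follows that $\mu(W)\le\rho/2$ and $\hat\mu(W)\le\rho$.

Define the measure $\nu(U)=\hat\mu(U\setminus W)$. For every $V\in\mathcal V$,

$$
(1-\beta)\mu(V)-2\rho\ \le\ \nu(V)\ \le\ (1+2\beta)\mu(V). \tag{14}
$$

The left inequality follows from Fact 2 and $\hat\mu(W)\le\rho$. For the right one, compare $W$ with $V\cup W\in\mathcal V$. Maximality gives $\hat\mu(V\setminus W)\le(1+2\beta)\mu(V\setminus W)$.

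Let $\mathcal Q$ be the set of all $y$ for which some $s\ge0$ satisfies

$$
\sum_i\nu(\{i\})\,(s-g_i(y))^+\le(1+2\beta)(\epsilon s-\theta). \tag{15}
$$

By (4), this is SFLA on the sampled points outside $W$, with risk level and radius both multiplied by $(1+2\beta)/\nu([N])$. This factor is at most $(1+2\beta)/(1-\beta)\le1+\gamma$, so the new risk level is below one. The size is $O((\epsilon n+1)P)$, which is the stated bound.

It remains to check the two inclusions. Put $V_t=V(y+t\mathbf 1)=\{i:g_i(y)<t\}$. The left side of (15) equals $\int_{-\infty}^s\nu(V_t)\,dt$, and the same identity holds for $\mu$. The right inequality in (14) therefore gives $\mathcal Y_{\rm SFLA}(\epsilon)\subseteq\mathcal Q$.

Conversely, if (15) holds, the left inequality in (14) gives

$$
\begin{aligned}
\frac1N\sum_i\big(s-g_i(y)^+\big)^+=\int_0^s\mu(V_t)\,dt
&\le\frac{(1+2\beta)(\epsilon s-\theta)+2\rho s}{1-\beta}\\
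&\le\frac{1+4\beta}{1-\beta}\,\epsilon s-\theta\ \le\ (1+\gamma)\epsilon s-\theta.
\end{aligned}
$$

By (2), $y\in\mathcal Y_{\rm Exact}((1+\gamma)\epsilon)$.

**(ii)** Split the constraints into $B$ nonempty groups of size at most $\lceil P/B\rceil$. Apply (i) with $\gamma=1$ to each group, and impose all the resulting systems. Their total size is $O(P^2\log(2/\epsilon)/B)$.

Dropping constraints can only increase each $g_i$, so every point of $\mathcal Y_{\rm SFLA}(\epsilon)$ satisfies all these systems. Conversely, at any point that satisfies them, each group fails with probability at most $2\epsilon$ under every distribution in $\mathcal F_N(\theta)$. The union bound gives (1) at level $2B\epsilon$. ∎

### Proof of Corollary 1

SFLA has size $O(NP)$. Theorem 3(i) with $\gamma=\min\{1,\epsilon'/\epsilon-1\}$ gives size $O(P^2)$. For the lower bound, apply Theorem 2(i) with $\bar\epsilon=\epsilon'$ and arbitrarily small $\delta$. Its hypotheses hold for all large $N$ and $P$, and $\log P=\min\{N,P\}^{o(1)}$. ∎
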